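# Finite-Sample Tests of Treatment Effect under Arbitrary Confounder Measurement Error, and Their Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect of a binary exposure can be tested, without replicates or validation data, when a confounder is measured with classical error. The existing test requires the error to have exponential moments. We ask how small an effect can be detected when nothing is known about the error distribution. Under a logistic propensity score, we give a test whose level is guaranteed in finite samples for every error distribution and every confounder distribution. Its power is governed by
$$\rho_n=\exp\left\{-\int \log_+\!\big(\sqrt n\,|\varphi(t)|\big)\,\frac{dt}{|\beta|\cosh(\pi t/\beta)}\right\},$$
where $\varphi$ is the characteristic function of the error and $\beta$ is the coefficient of the confounder. For a class of errors and confounders with polynomial tails, we show that $\rho_n$ is the minimax detection boundary up to logarithmic factors, whether or not $\varphi$ is known. Cauchy errors cost nothing in rate, whereas a certain error with finite variance forces the rate $n^{-\kappa}$, with $\kappa=\pi^{-1}\arctan\sinh(\pi/|\beta|)$.

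*Keywords:* Causal inference, Finite-sample inference, Harmonic measure, Logistic regression, Measurement error, Minimax testing

## 1. INTRODUCTION

Adjusting for a noisy version $X=X^*+\varepsilon$ of a confounder $X^*$ leaves residual confounding, so standard tests of treatment effect reject too often. Miles, Schwartz and Tchetgen Tchetgen (2016), hereafter MST, observed that under the null hypothesis the outcome can serve as an instrument for $X^*$. This gives tests that need no external information.

For a binary exposure, their Theorem 4 weights exposed subjects by $e^{-\beta X}$. The resulting moment function has a mean only if $Ee^{-\beta\varepsilon}<\infty$, and a variance only if $Ee^{-2\beta\varepsilon}<\infty$. This excludes all $t$ errors, and Laplace errors with scale at least $1/(2|\beta|)$. Since the error distribution is supposed to be unknown, it is natural to ask whether one test can be valid for all error distributions, and how much power each of them costs.

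We answer both questions. One test is valid for every error distribution and sample size (Theorem 1). Under an identification condition it always has power at a polynomial rate, and it detects effects of order $\rho_n$, up to logarithms, when $|\varphi|$ is monotone (Theorem 2). For a class of polynomial-tailed models no test does better, even one that is given the error distribution and all nuisance coefficients (Theorem 3). Theorem 4 identifies exactly when root-$n$ power is lost for these errors.

Most work on logistic regression with a mismeasured covariate uses side information. Stefanski and Carroll (1987) assume normal errors, and Tsiatis and Ma (2004) assume a specified error model. Buzas (1997) and Huang and Wang (2001) avoid a parametric error model by using instruments or replicates, but their exponential weights again need exponential moments. Schennach (2007) treats general regression functions with an instrument, and Woolsey and Huang (2025) reduce bias using moments of the error. Without side information, Schennach and Hu (2013) identify regressions with an independent additive disturbance, and Miles, Valeri and Coull (2024) treat outcome models linear in $X^*$.

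The closest work on rates is Butucea and Taupin (2008). They obtain upper bounds for nonlinear regression with a known error density, and ask whether root-$n$ estimation is possible however smooth that density is. Theorem 3 answers the analogous question for logistic regression in the negative. We know of no earlier finite-sample test for the problem of MST, and no earlier determination of its minimax rate.

The main idea is as follows. A logistic propensity score makes the confounder distribution of the exposed an exponential tilt of that of the unexposed. Their characteristic functions are therefore the values of one analytic function on the two edges of a strip of width $|\beta|$. Measurement error blurs both edges. The weight in $\rho_n$ is the harmonic measure of the edges, seen from the center of the strip.

Several tools are borrowed. We eliminate the error by the cross-relation device of blind deconvolution (Xu et al., 1995). Complex-analytic extremal problems were used to find minimax rates by Polyanskiy, Suresh and Wu (2017), and the role of harmonic measure in analytic continuation is classical (see Trefethen, 2020). The proof of Theorem 4 uses a standard tangent-space argument (see Chen and Santos, 2018).

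## 2. A TEST THAT IS VALID UNDER EVERY ERROR DISTRIBUTION

We observe $n$ independent copies of $(A,X,Z)$. The exposure $A$ is binary and $X=X^*+\varepsilon$ is scalar. The vector $Z=(Y,C)$ contains the outcome and any error-free covariates, and lies in a known compact set $\mathcal Z\subset\mathbb R^m$. Write $V=(X^*,Z)$, with values $v=(u,z)$.

**Assumption 1.** *The error $\varepsilon$ is independent of $(A,V)$, and*
$$\operatorname{logit}\Pr(A=1\mid V)=\alpha+\beta X^*+\psi Y+\gamma^TC, \tag{1}$$
*where $\vartheta=(\beta,\psi,\gamma)$ lies in a known compact set $\Theta$.*

Under consistency and no unmeasured confounding given $(X^*,C)$, the sharp null implies that $A$ and $Y$ are independent given $(X^*,C)$. A logistic propensity score then gives (1) with $\psi=0$, which is the hypothesis $H_0$ that we test. For binary $Y$, $\psi$ is the conditional causal log odds ratio.

Let $P_a$ be the law of $V$ given $A=a$, so that $dP_1/dP_0\propto e^{\vartheta^Tv}$. For a finite measure $Q$, write $\hat Q(t,s)=\int e^{itu+is^Tz}\,dQ$. The observed characteristic function in arm $a$ is
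$$\Phi_a(t,s)=E(e^{itX+is^TZ}\mid A=a)=\varphi(t)\hat P_a(t,s).$$
Define
$$(f\wedge g)(t,s,s')=f(t,s)g(t,s')-f(t,s')g(t,s).$$
Then $\Phi_a\wedge\hat P_a=0$ whatever $\varphi$ may be. This is a continuum of bounded moment conditions.

Let $\Phi_{a,n}$ be the empirical version of $\Phi_a$, based on the $n_a$ subjects in arm $a$. Let $\|\cdot\|$ be the $L^2$ norm under independent standard Cauchy weights on all coordinates of $(t,s,s')$. Let $L_n$ be the smallest $L$ such that, in each arm, at least $7/8$ of the $|X_i|$ are at most $L$. Finally, let $\mathcal Q(\vartheta,L)$ consist of the pairs of probability laws on $\mathbb R\times\mathcal Z$ such that
$$dQ_1/dQ_0\propto e^{\vartheta^Tv},\qquad Q_a(|u|\le L)\ge\tfrac12\quad(a=0,1).$$
The last condition stops a candidate law from meeting the moment conditions merely by being diffuse. For a level $\eta$, set
$$T_n(\vartheta)=\inf_{\mathcal Q(\vartheta,L_n)}\max_a\sqrt{n_a}\,\|\Phi_{a,n}\wedge\hat Q_a\|,\qquad R_n=\Big\{\vartheta\in\Theta:T_n(\vartheta)\le2+\sqrt{8\log(3/\eta)}\Big\}.$$
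If $\min_an_a<32\log(3/\eta)$, take $R_n=\Theta$ instead. The test rejects $H_0$ when $R_n$ contains no point with $\psi=0$.

**Theorem 1.** *Under Assumption 1, $\Pr(\vartheta\in R_n)\ge1-\eta$ for every $n$, every law of $V$ and every law of $\varepsilon$. In particular, the test has level $\eta$.*

Like the statistics of MST, $T_n$ minimizes a norm of sample moments over nuisance parameters. Here the nuisance parameter is the whole latent distribution. For fixed $\vartheta$ and fixed normalizing constant in $dQ_1/dQ_0$, the minimization is convex.

## 3. POWER UNDER AN ODDS-RATIO MODEL

Fix a law $F$ of $(A,V)$ satisfying (1) with $\psi=0$ and $\beta\ne0$. Define alternatives by $dF_\psi\propto e^{\psi AY}dF$, with the error distribution unchanged. These satisfy (1) with parameter $(\beta,\psi,\gamma)$, and all have the same $P_0$.

Some identification condition is needed for power. For $\sigma$ strictly between $0$ and $\beta$, and $s\in\mathbb R^m$, put
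$$M(\sigma,s)=\int e^{\sigma u+s^Tz}\,dP_0,\qquad G=\nabla_s\log M .$$
Model (1) guarantees that $M$ is finite.

**Assumption 2.** *The vector $Z$ is not almost surely confined to a hyperplane, and $G$ is not the restriction of a real-analytic function on $\mathbb R^{1+m}$ with a nonzero period vector.*

This condition does not involve the error. Two cases illustrate it.

* Suppose $X^*$ is bounded. A period $\omega$ makes $E(e^{k\omega^TV}\mid Z,A=0)$ constant for every integer $k$. So the assumption holds unless some nonzero linear combination of $X^*$ and $Z$ is independent of $Z$ among the unexposed.
* Suppose $Y$ is binary, there is no $C$, and $X^*$ given $Y=1$ and $Y=0$ has $t$ distributions with 2 and 5 degrees of freedom. Then $\partial_\sigma^2\operatorname{logit}G$ is a difference of tilted variances and diverges as $\sigma\to0$. So the assumption holds, with no error-free confounder.

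Let $w(t)=\{|\beta|\cosh(\pi t/\beta)\}^{-1}$, a probability density. For a function $\mu$ with values in $[0,1]$, define
$$\rho_n(\mu)=\exp\Big\{-\int\log_+\big(\sqrt n\,\mu(t)\big)\,w(t)\,dt\Big\},\qquad\rho_n=\rho_n(|\varphi|).$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and the data are drawn under $F_{\psi_n}$, where $\vartheta_n=(\beta,\psi_n,\gamma)\in\Theta$. Then $\sup_{\tilde\vartheta\in R_n}|\tilde\vartheta-\vartheta_n|=O_p(r_n)$ in each of the following cases.*

*(a) $r_n=\rho_n(\varphi_*)(\log n)^K$. Here $\varphi_*$ is any even function, nonincreasing on $[0,\infty)$, with $0\le\varphi_*\le|\varphi|$, and $K$ depends only on $F$.*

*(b) $r_n=n^{-1/2}$, provided that*
$$\int w(t)\log|\varphi(t)|\,dt>-\infty. \tag{2}$$

*In either case, the power of the test tends to one if $|\psi_n|/r_n\to\infty$.*

Every characteristic function has modulus at least $1/2$ near the origin, so (a) gives a polynomial rate for every error distribution. When $|\varphi|$ is monotone on $[0,\infty)$, it gives $\rho_n$ up to logarithms. The test uses no knowledge of which case applies.

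Condition (2) is Szegő's condition for a strip. It holds whenever $Ee^{-\beta\varepsilon}<\infty$, by fact (F1) of the Appendix, and so covers every error allowed by MST. It also holds for all infinitely divisible errors, because then $-\log|\varphi(t)|=O(1+t^2)$. These include the Laplace, $t$, log-normal and stable distributions.

## 4. LIMITS ON THE POWER OF ANY TEST

Call the error distribution *regular* if, for some integer $j\ge1$:

1. it has a density $p(x)\asymp(1+x^2)^{-j}$;
2. $|\varphi|$ is nonincreasing on $[0,\infty)$;
3. $\varphi^{(j-1)}$ is Lipschitz, and for some $c_0$ we have $|\varphi^{(k)}(t)|\le c_0b^{-c_0}|\varphi((|t|-b)_+)|$ for all $k\le j$, all $0<b<1$ and almost all $t$.

Call a test *oracle valid* if it has level $\eta$ over the null laws with the same $\alpha$, $\beta$, $\gamma$ and error distribution as $F$. Such a test may use all these quantities. Only the law of $V$ is unknown to it.

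**Theorem 3.** *Let the error be regular. Suppose that, under $F$, $X^*$ has a twice continuously differentiable conditional density $f(u\mid z)$ satisfying, for some $c_1$ and all $u,u',z$,*
$$|f'|+|f''|\le c_1f,\qquad f(u+u'\mid z)\le c_1(1+|u'|)^{c_1}f(u\mid z).$$
*Then there is a $K'$ such that, if $|\psi_n|\le\rho_n(\log n)^{-K'}$, every sequence of oracle valid tests has limiting power at most $\eta$ against $F_{\psi_n}$.*

The conditions on $f$ hold for $t$ densities, so they are compatible with Assumption 2. Under both sets of conditions, Theorems 2 and 3 show that **the minimax detection boundary is $\rho_n$, up to powers of $\log n$**. Ignorance of the error distribution thus costs at most a logarithmic factor.

The logarithms can be removed at the boundary of the root-$n$ regime, and there the confounder may have light tails.

**Theorem 4.** *Let the error be regular, and let $X^*$ given $Z$ have support $\mathbb R$ under $F$. If (2) fails, then for every $h$, every sequence of oracle valid tests has limiting power at most $\eta$ against $F_{h/\sqrt n}$.*

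Under these conditions and Assumption 2, root-$n$ power is therefore attainable if and only if (2) holds.

## 5. EXAMPLES

The rates below are minimax, up to logarithms, for confounders satisfying Assumption 2 and the conditions of Theorem 3.

**Cauchy errors.** Here $\varphi(t)=e^{-\lambda|t|}$, and (2) holds. The test has root-$n$ power for every $\beta\neq0$, although the error has no mean.

**A transition in the strength of confounding.** Let $\varphi(t)=\exp(1-e^{\lambda|t|})$. This function is convex on $[0,\infty)$, so it is a characteristic function by Pólya's criterion. Its density is
$$p(x)=\frac1{\pi x^2}\int_0^\infty(1-\cos tx)\varphi''(t)\,dt\sim\frac{\lambda}{\pi x^2},$$
which has the same tails as in the first example. It is regular with $j=1$, since convexity gives $|\varphi'(t)|\le\varphi(t-b)/b$ for $t\ge b$.

Condition (2) holds exactly when $\lambda|\beta|<\pi$. If $a=\pi/(\lambda|\beta|)<1$, direct integration gives
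$$\rho_n=n^{-1/2}\exp\left\{\frac{4+o(1)}{\pi(1-a)}\Big(\frac{\log n}{2}\Big)^{1-a}\right\}.$$

**A polynomial loss with finite variance.** Let $\varphi(t)=(1-|t|)_+^3(1+3|t|)$, one of the functions of Wendland (1995). Its density is
$$p(x)=\frac{24(2x+x\cos x-3\sin x)}{\pi x^5}\asymp(1+x^2)^{-2}.$$
The variance is 12, and the distribution is regular with $j=2$. Since $\int_{-1}^1w=(2/\pi)\arctan\sinh(\pi/|\beta|)$,
$$\rho_n\asymp n^{-\kappa},\qquad\kappa=\frac1\pi\arctan\sinh\frac{\pi}{|\beta|}.$$
The exponent takes every value in $(0,1/2)$ as $\beta$ varies.

## 6. DISCUSSION

The exponential moments required by MST are a feature of their statistic and are not needed for the testing problem. What limits power is the decay of the error's characteristic function, measured on a scale set by $\beta$. Any loss of rate requires very fast decay, so the root-$n$ rate holds for the error distributions in common use.

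The results have limitations. We assume a logistic model, one error-prone confounder, an independent error and bounded $Z$. The lower bound of Theorem 3 uses polynomial tails. When (2) fails and the confounder has light tails, the best rate may be faster than $\rho_n$, and we have not determined it. The critical value is conservative, and we have not studied the test numerically. A sharper calibration would be the next step toward applications.

## APPENDIX

Changing signs if necessary, assume $\beta>0$. Write $\delta=n^{-1/2}$, $\ell=\log n$ and $\vartheta=(\beta,\theta)$. The symbol $\lesssim$ hides constants that do not depend on $n$. Let $S=\{0<\operatorname{Re}\zeta<\beta\}$, and call $\operatorname{Re}\zeta=\beta/2$ the midline.

Harmonic measure from $\beta/2+i\tau$ has density $w(t-\tau)/2$ on each edge of $S$. We use two standard facts (Garnett, 2007, Chapter II), transferred to $S$ by conformal mapping.

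**(F1)** A bounded analytic function $\Xi$ on $S$ has boundary values almost everywhere and is bounded by their essential supremum. If $\Xi\not\equiv0$, then $\int w(t)\log|\Xi(it)|\,dt>-\infty$.

**(F2)** If $0\le\mu\le1$ and $\int w\log\mu>-\infty$, there is a zero-free analytic function $W$ on $S$, the outer function, with $\inf\mu\le|W|\le1$,
$$|W(it)|=|W(\beta+it)|=\mu(t)\ \text{a.e.},\qquad W(\beta/2+i\tau)=\exp\int w(t-\tau)\log\mu(t)\,dt .$$

Write $\Omega=\sup_\tau W(\beta/2+i\tau)$. If $\mu$ is even and nonincreasing on $[0,\infty)$, the supremum is attained at $\tau=0$, since a convolution of even unimodal functions is even and unimodal. In particular,
$$\Omega=\delta/\rho_n(\varphi_*)\quad\text{when }\mu=\max(\varphi_*,\delta). \tag{3}$$

### Proof of Theorem 1

Condition on the exposures, and suppose $\min_an_a\ge32\log(3/\eta)$. Let $L_*$ be the smallest $L$ with $\Pr(|X|\le L\mid A=a)\ge3/4$ in both arms. In one arm, $\Pr(|X|<L_*\mid A=a)\le3/4$. Hoeffding's inequality therefore gives
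$$\Pr(L_n<L_*)\le\exp(-\min_an_a/32)\le\eta/3.$$

The average of $\sum_aP_a(|u+e|\le L_*)$ over $e$ drawn from the error distribution is at least $3/2$. For some $e$, both terms are thus at least $1/2$. Let $Q_a$ be $P_a$ with $u$ translated by this $e$. Then $(Q_0,Q_1)\in\mathcal Q(\vartheta,L_*)$ and $\Phi_a\wedge\hat Q_a=0$.

Now $\Phi_{a,n}\wedge\hat Q_a$ is an average of $n_a$ independent centered elements of norm at most 2. Its expected norm is at most $2/\sqrt{n_a}$, and changing one observation changes its norm by at most $4/n_a$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(\sqrt{n_a}\,\|\Phi_{a,n}\wedge\hat Q_a\|>2+x\big)\le e^{-x^2/8}.$$
Take $x^2=8\log(3/\eta)$ and add the three error probabilities. ∎

### Proof of Theorem 2

We have $L_n=O_p(1)$, $n/n_a=O_p(1)$ and
$$\sup_Q\|(\Phi_{a,n}-\Phi_a)\wedge\hat Q\|\le2\|\Phi_{a,n}-\Phi_a\|=O_p(\delta).$$
It therefore suffices to prove the following deterministic claim. If $L$ is fixed, $\tilde\vartheta_n\in\Theta$, and $(Q_{0,n},Q_{1,n})\in\mathcal Q(\tilde\vartheta_n,L)$ satisfy
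$$\|\Phi_a\wedge\hat Q_{a,n}\|\lesssim\delta\qquad(a=0,1), \tag{4}$$
then $d_n=|\tilde\vartheta_n-\vartheta_n|\lesssim r_n$.

It is enough to prove this along a subsequence of any given subsequence. We may thus assume that $d_n>0$, $\vartheta_n\to\vartheta$, $\tilde\vartheta_n\to\tilde\vartheta$ and $Q_{a,n}\to Q_a$ vaguely. The mass constraints keep $\int e^{\tilde\vartheta_n^Tv}dQ_{0,n}$ bounded away from zero and infinity. Consequently $Q_0$ and $Q_1$ are finite and nonzero, with $dQ_1/dQ_0\propto e^{\tilde\vartheta^Tv}$.

*Step 1: $\tilde\vartheta=\vartheta$.* Vague convergence implies weak-star convergence of $\hat Q_{a,n}$ in $L^\infty$. So (4) gives $\Phi_a\wedge\hat Q_a=0$ in the limit. Since $\varphi\ne0$ near zero, $\hat P_a\wedge\hat Q_a=0$ for small $t$.

Define $\tilde M$ and $\tilde G$ from $Q_0$ as $M$ and $G$ were defined from $P_0$, allowing complex arguments. Both $M$ and $\tilde M$ are entire in $s$. They are analytic in the first argument on their open strips and continuous on the closed strips. Put $\omega=(\omega_0,\omega_1)=\tilde\vartheta-\vartheta$. For $s$ near any real point and small real $t$, we obtain
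$$\tilde G(it,s)=G(it,s),\qquad\tilde G(\tilde\beta+it,s+\omega_1)=G(\beta+it,s). \tag{5}$$

Suppose first that $\tilde\beta>0$. By Schwarz reflection and analyticity, (5) gives $\tilde G(\xi)=G(\xi)$ and $\tilde G(\xi+\omega)=G(\xi)$ at all real $\xi$ where both sides are defined. If $\omega_0=0$, strict convexity of $\log M$ in $s$ forces $\omega_1=0$. If $\omega_0\ne0$, whichever of $G$ and $\tilde G$ has the wider domain has period $\omega$ on a slab of width greater than $|\omega_0|$. It then has a periodic real-analytic extension, contrary to Assumption 2.

Suppose next that $\tilde\beta\le0$. Use $\tilde G$ on $\tilde\beta\le\sigma\le0$ and $G$ on $0\le\sigma\le\beta$, and continue with period $\omega$. By (5), the complex extensions agree along every seam. Morera's theorem makes the continuation analytic, again contradicting Assumption 2.

Hence $d_n\to0$ and $\tilde G=G$.

*Step 2: nondegeneracy.* Reuse $\omega$ for a subsequential limit of the unit vectors $(\tilde\vartheta_n-\vartheta_n)/d_n$. Let $B(z,\tilde z)$ be smooth, antisymmetric and compactly supported. Define
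$$D_n(\zeta)=\iint e^{\zeta(u+\tilde u)}B(z,\tilde z)\,dP_0(v)\,dQ_{0,n}(\tilde v),$$
$$E_n(\zeta)=\iint e^{\zeta(u+\tilde u)}B(z,\tilde z)\,e^{(\tilde\vartheta_n-\vartheta_n)^T\tilde v}\,dP_0(v)\,dQ_{0,n}(\tilde v).$$
For large $n$, $D_n$ is uniformly bounded on $0\le\operatorname{Re}\zeta\le3\beta/4$, and $E_n$ on $\beta/4\le\operatorname{Re}\zeta\le\beta$. The function $H_n=(E_n-D_n)/d_n$ is uniformly bounded on the overlap. All three are analytic in the interiors of these strips.

On the overlap, the tails in $\tilde u$ are uniformly negligible because $\int(1+e^{\tilde\beta_n\tilde u})\,dQ_{0,n}\lesssim1$. Therefore, locally uniformly in its interior,
$$H_n(\zeta)\to H(\zeta)=\iint e^{\zeta(u+\tilde u)}B(z,\tilde z)\,\omega^T\tilde v\,dP_0\,dQ_0 .$$

Let $p_\sigma(dz)=\int_ue^{\sigma u}P_0(du,dz)$. Since $\tilde G=G$, the corresponding measure for $Q_0$ is $c(\sigma)p_\sigma$, with $c$ positive and analytic on $(0,\beta)$. Antisymmetry of $B$ removes the term containing $c'$, so $H(\sigma)=c(\sigma)H_{\omega,B}(\sigma)$, where
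$$H_{\omega,B}(\sigma)=\iint B(z,\tilde z)\,p_\sigma(dz)\,(\omega_0\partial_\sigma+\omega_1^T\tilde z)p_\sigma(d\tilde z).$$

Suppose that $H_{\omega,B}\equiv0$ for every $B$. Then $(\omega_0\partial_\sigma+\omega_1^Tz)p_\sigma$ is a multiple of $p_\sigma$. Thus $\omega^T\nabla\log M$ does not depend on $s$, and $G$ is constant in direction $\omega$. If $\omega_0=0$, this contradicts strict convexity. If $\omega_0\neq0$, it gives a periodic extension, contrary to Assumption 2.

For each $J$, consider the vectors $\omega$ such that every $H_{\omega,B}$ vanishes at $\beta/2$ together with its first $J$ derivatives. These form a decreasing sequence of subspaces with intersection $\{0\}$. So the subspace is $\{0\}$ for some $J$ depending only on $F$. Fix $B$ such that $H$ has a nonzero Taylor coefficient of order at most $J$ at $\beta/2$.

*Step 3: bounds on the edges.* Write $B=\int b(s,s')e^{is^Tz+is'^T\tilde z}\,ds\,ds'$, where $b$ is an antisymmetric Schwartz function. Then
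$$\varphi(t)D_n(it)=\tfrac12\int b\,(\Phi_0\wedge\hat Q_{0,n})\,ds\,ds'.$$
Up to a bounded factor, $\varphi(t)E_n(\beta+it)$ has the same form in arm 1, with $B$ replaced by $Be^{-\theta_n^T(z+\tilde z)}$. By (4) and the Cauchy–Schwarz inequality,
$$\int|\varphi(t)|^2\big\{|D_n(it)|^2+|E_n(\beta+it)|^2\big\}\frac{dt}{1+t^2}\lesssim\delta^2. \tag{6}$$

*Step 4: passage to the midline.* Apply (F2) with $\mu=\max(\varphi_*,\delta)$ in case (a), and $\mu=|\varphi|$ in case (b). In both cases $\mu\le|\varphi|+\delta$. Put
$$f_n(\tau)=e^{-\tau^2}H_n(\beta/2+i\tau),\qquad I(x)=\int e^{i\tau x}\,W(\beta/2+i\tau)f_n(\tau)\,d\tau .$$
Clearly $|I(x)|\lesssim\Omega$. Also, $i\,d_nI(x)$ is the integral along the midline of
$$e^{(\zeta-\beta/2)x+(\zeta-\beta/2)^2}\,W(\zeta)\{E_n(\zeta)-D_n(\zeta)\}.$$
Move the $D_n$ term to the left edge and the $E_n$ term to the right edge. By (6),
$$|I(x)|\lesssim(\delta/d_n)\,e^{\beta|x|/2}.$$
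A weighted geometric mean of the two bounds gives $|I(x)|\lesssim(\delta/d_n)^{1/4}\Omega^{3/4}e^{\beta|x|/8}$.

Because $H_n$ is bounded on the overlap, a contour shift gives $f_n(\tau)=\int a_n(x)e^{-i\tau x}dx$ with $|a_n(x)|\lesssim e^{-\beta|x|/4}$. Hence
$$\int W(\beta/2+i\tau)|f_n(\tau)|^2\,d\tau=\int\overline{a_n(x)}\,I(x)\,dx\lesssim(\delta/d_n)^{1/4}\,\Omega^{3/4}. \tag{7}$$
The function $W$ is positive on the midline, so no cancellation occurs on the left.

In case (b), $W$ is fixed and $H\not\equiv0$. The left side of (7) is bounded away from zero, so $d_n\lesssim\delta$.

In case (a), $|\log\mu|\le\ell$ and $w'$ is integrable, so $W(\beta/2+i\tau)\gtrsim\Omega$ for $|\tau|\le1/\ell$. On that interval, the degree-$J$ Taylor polynomial of $H_n(\beta/2+i\tau)$ has $L^2$ norm $\gtrsim\ell^{-J-1/2}$. This follows from Step 2 by rescaling and the equivalence of norms on polynomials. The remainder has norm $O(\ell^{-J-3/2})$. The left side of (7) is thus $\gtrsim\Omega\,\ell^{-2J-1}$, and (3) gives
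$$d_n\lesssim\ell^{8J+4}\,\delta/\Omega=\ell^{8J+4}\rho_n(\varphi_*).\qquad∎$$

### Proof of Theorem 3

We construct an analytic function that is nearly 0 on one edge of $S$ and nearly 1 on the other, at the frequencies that survive the error. It will turn the effect into a perturbation of the confounder distribution.

*Step 1: the analytic function.* Put $b=1/\ell$, and apply (F2) with
$$\mu(t)=\max\{|\varphi((|t|-2b)_+)|,\delta\}.$$
The function $\log\max(|\varphi|,\delta)$ is monotone on $[0,\infty)$ with total variation at most $\ell$. Shifting it by $2b$ changes its integral against $w$ by $O(1)$. Thus $\Omega\asymp\delta/\rho_n$.

For $\zeta\in S$, let $I_+(\zeta)$ and $I_-(\zeta)$ be the values of
$$\frac1{2\pi i}\int W(\xi)\frac{e^{(\xi-\zeta)^2}}{\xi-\zeta}\,d\xi$$
along upward vertical lines in $S$ to the right and to the left of $\zeta$, respectively. Both are analytic, and $I_+-I_-=W$ by the residue theorem. Integrating along the midline gives $|I_+|\lesssim\Omega$ for $\operatorname{Re}\zeta\le\beta/4$, and $|I_-|\lesssim\Omega$ for $\operatorname{Re}\zeta\ge3\beta/4$. Both are bounded in between.

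Since $|W|\ge\delta$, the function $\Psi_0=I_+/W=1+I_-/W$ is bounded and analytic on $S$. It satisfies
$$|\Psi_0(it)|+|\Psi_0(\beta+it)-1|\lesssim\Omega/\mu(t)\quad\text{a.e.}$$
By (F1) and $\Omega\ge\delta$, we have $|\Psi_0|\lesssim\Omega/\delta$ throughout $S$.

Let $\Psi(\zeta)=\int\Psi_0(\zeta+ibs)\chi(s)\,ds$, where $\chi$ is a smooth probability density supported in $[-1,1]$. For each fixed $k$, $|\Psi^{(k)}|\lesssim\ell^k\Omega/\delta$ on the closed strip. The $k$th derivatives of $\Psi(it)$ and $\Psi(\beta+it)-1$ are $\lesssim\ell^k\Omega/\mu(|t|+b)$. Now $\mu(|t|+b)\ge|\varphi((|t|-b)_+)|$, so regularity and Leibniz's rule give
$$\big|\partial_t^k\{\varphi(t)\Psi(it)\}\big|+\big|\partial_t^k[\varphi(t)\{\Psi(\beta+it)-1\}]\big|\lesssim\ell^{O(1)}\Omega\qquad(k\le j). \tag{8}$$

*Step 2: the kernels.* Define $k_0$ and $e_0$ by
$$\int e^{\zeta u}k_0(u)\,du=\frac{\Psi(\zeta)}{(1+\zeta)^2},\qquad e_0(u)=|u|e^u\,1(u<0).$$
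The transform of $e_0$ is $(1+\zeta)^{-2}$. Fourier inversion on the two edges, with integration by parts, gives for every fixed $N$
$$|k_0(u)|\lesssim\ell^{O(1)}\,\frac{\Omega}{\delta}\,\frac{(1+|u|)^{-N}}{1+e^{\beta u}}. \tag{9}$$
Put $k_1(u)=e^{\beta u}\{k_0(u)-e_0(u)\}$. The Fourier transforms of $p*k_0$ and $p*k_1$ are the two functions in (8), multiplied by $(1+it)^{-2}$ and $(1+\beta+it)^{-2}$, respectively. Since $1/p\lesssim(1+x^2)^j$, Plancherel's theorem gives
$$\int|p*k_a|^2/p\lesssim\ell^{O(1)}\Omega^2\qquad(a=0,1). \tag{10}$$
Replacing $k_0$ by its real part preserves (9) and (10), so we take it to be real.

*Step 3: the competing null law.* Fix $z=(y,c)$. Under $F$, put $g_a(u)=f(u\mid z)\Pr(A=a\mid u,z)$. Then $g_1=og_0$, where $o(u)=e^{\alpha+\beta u+\gamma^Tc}$.

Let $g^\circ=(1-\partial_u)^2g_0$. We have $|g^\circ|\lesssim g_0$ and $e_0*g^\circ=g_0$. Put $q=k_0*g^\circ$. Use (9) with $N$ large, the tail condition on $f$, and the inequality $(1+e^x)(1+e^{x'})\ge1+e^{x+x'}$. Uniformly in $z$, these give
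$$|q|\lesssim\ell^{O(1)}(\Omega/\delta)\,g_0.$$

Let $\tau=e^{\psi_ny}-1$. If $K'$ is large enough, then $|\tau q|\le g_0/2$ for large $n$. Define $F_n'$ by normalizing the following sub-densities of $(A=0,X^*)$ and $(A=1,X^*)$, taken relative to the law of $Z$ under $F$:
$$g_0+\tau q,\qquad o\,(g_0+\tau q).$$
Their ratio is $o$, so $F_n'$ is a null law with the same $\alpha,\beta,\gamma$ as $F$.

The unnormalized sub-densities of $F_{\psi_n}$ are $g_0$ and $(1+\tau)g_1$. After convolution with $p$, the differences between the two laws are
$$\tau\,(p*k_a)*g_a^\circ,\qquad g_0^\circ=g^\circ,\quad g_1^\circ=og^\circ.$$
Since $|g_a^\circ|\lesssim g_a$, the Cauchy–Schwarz inequality gives
$$\frac{\{(p*k_a)*g_a^\circ\}^2}{p*g_a}\lesssim\frac{(p*k_a)^2}{p}*g_a .$$
Integrate over $x$ and $z$, and apply (10). The squared Hellinger distance between the observed measures is
$$\lesssim\psi_n^2\,\ell^{O(1)}\Omega^2\lesssim n^{-1}\ell^{O(1)-2K'}.$$
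Normalization changes this bound by at most a constant factor. For large $K'$ it is $o(1/n)$, so the total variation distance between the two $n$-sample laws tends to zero. ∎

### Proof of Theorem 4

Let $\mathcal O=(A,X,Z)$ and $U=AY-E(AY)$, with expectations under $F$. The observed density ratio of $F_\psi$ is $1+\psi E(U\mid\mathcal O)+O(\psi^2)$. For bounded centered $s(V)$ and small $\psi$, $(1+\psi s)F$ is a null law with the same coefficients. Its observed density ratio is $1+\psi E(s\mid\mathcal O)$.

At $\psi=h/\sqrt n$, the limiting total variation distance between the two $n$-sample laws is therefore at most a constant times $|h|\,\|E(U-s\mid\mathcal O)\|_2$. It suffices to show that this norm can be made arbitrarily small.

Let $r(\mathcal O)$ be centered, square integrable and orthogonal to every such $s$. Then $E(r\mid V)=0$. We show that $E(r\mid A,V)=0$. This gives $E(rU)=0$, and the result follows by Hilbert space duality.

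The density of $(A=a,X)$ given $Z=z$ is at least a positive multiple of $p$. So, for almost every $z$, the functions $r_a=r(a,\cdot,z)$ belong to $L^2(p)$. Put
$$h_a(u)=\int r_a(x)p(x-u)\,dx.$$
Since $p(x-u)\lesssim(1+u^2)^jp(x)$, these functions have polynomial growth. They are also continuous, as one sees by approximating $r_a$ in $L^1(p)$ by continuous functions of compact support. The condition $E(r\mid V)=0$ and the full support of $X^*$ give
$$h_0(u)=-e^{\alpha+\beta u+\gamma^Tc}\,h_1(u)\quad\text{for all }u.$$

Choose a nonzero Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$. Both $\chi h_1$ and $e^{\beta u}\chi h_1$ are integrable, so
$$\Xi(\zeta)=\int e^{\zeta u}\chi(u)h_1(u)\,du$$
is bounded and analytic on $S$. On the left edge, $\Xi(it)=\int r_1q_t$, where $q_t=(\chi e^{it\,\cdot})*p$.

We have $|q_t|\lesssim p$. Fourier inversion also gives $|q_t|\lesssim\epsilon_t$, where $\epsilon_t=|\varphi((|t|-1)_+)|$. Thus
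$$|\Xi(it)|^2\lesssim\int\frac{|q_t|^2}{p}\lesssim\int\min\{\epsilon_t,(1+x^2)^{-1}\}\,dx\lesssim\epsilon_t^{1/2}.$$
As (2) fails and $w(t+1)\asymp w(t)$, we obtain $\int w(t)\log|\Xi(it)|\,dt=-\infty$. By (F1), $\Xi\equiv0$. The zeros of $\chi$ are isolated, so $h_1=0$, and then $h_0=0$. ∎
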